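\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}

\title{An elementary proof of the limit of likelihood ratios\\
for self-normalized large deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\bar X$ and $V$ be the mean and standard deviation of a sample of
size $n$ from a density $f$. Chi (2007) proved that, when
$a_n\to\infty$ slowly enough, shifting the data by $d/n$ multiplies
$P(\bar X\ge a_nV)$ by a factor tending to $e^{d/z_0}$, where $z_0$
maximizes $zf(z)$. We give a short proof that uses only calculus. The
event is a cone in $\R^n$, and Laplace's method applies uniformly on
its rays. The proof needs no restriction on the growth of $a_n$ and no
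third derivative of $\log f$.
\end{abstract}

\section{Introduction}

\subsection{Background}

For iid random variables $X_1,\ldots,X_n$ with density $f$, write
\[
  \bar X=\frac1n\sum_{i=1}^nX_i,\qquad
  V=\Big[\frac1n\sum_{i=1}^n(X_i-\bar X)^2\Big]^{1/2}.
\]
Given $a_n>0$, consider the $t$ test that rejects when
$\bar X\ge a_nV$. Adding $u$ to every observation multiplies the
probability of rejection by
\[
  R_n(u)=\frac{P(\bar X+u\ge a_nV)}{P(\bar X\ge a_nV)}.
\]
This ratio determines how far rejections can be trusted in multiple
testing. Suppose each null hypothesis is false with probability $p$,
in which case its data are shifted by $u>0$. By Bayes' rule, a
rejected null is true with probability $(1-p)/(1-p+pR_n(u))$. This is
the positive false discovery rate \cite{storey}, and it is at most
$\alpha$ exactly when
\begin{equation}\label{eq:pfdr}
  R_n(u)\ge\lambda:=(1/p-1)(1/\alpha-1).
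\end{equation}

To find the sample size that \eqref{eq:pfdr} requires for small $u$,
Chi \cite{chi} obtained the limit of $R_n(d/n)$ when $a_n\to\infty$.
That proof, the only one known to us, first localizes the problem at
the maximizer $z_0$ of $zf(z)$ and then expands $\log f$ there. Nearly
all of its length goes into the localization. This step starts from
Shao's variational representation of the event \cite{shao},
discretizes a scale parameter, and proves Chernoff bounds for small,
intermediate and large scales. The matching lower bound comes from an
exact large deviation theorem of Chaganty and Sethuraman \cite{cs},
whose hypotheses are checked by exponential tilting, Lindeberg's
condition and estimates of characteristic functions. These checks are
the source of the growth condition on $a_n$ in \cite{chi}.

We keep Chi's two-step plan and replace the localization. The
probability is written as an integral over rays from the origin, a
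geometric device that goes back to Bradley \cite{bradley} and
Hotelling \cite{hotelling}. The coordinates we use are, up to scaling,
those of Zholud \cite[eq.~(7)]{zholud}. The tail approximations in
those papers are for fixed $n$. Our observation is that, as
$n\to\infty$, the mass on \emph{every} ray of the rejection region
concentrates at $z_0$. Each ray can then be compared with itself, and
the size of the tail probability never has to be estimated.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Assume that
\begin{itemize}
\item[1)] $f$ is bounded and
  $\limsup_{x\to\infty}x^{1+\gamma}f(x)<\infty$ for some $\gamma>0$;
\item[2)] $zf(z)$ attains its maximum at a single point $z_0>0$;
\item[3)] $f>0$ on $\R$, and $h:=\log f$ is twice differentiable with
  $K:=\sup|h''|<\infty$.
\end{itemize}
If $a_n\to\infty$ and $d_n\to d\in\R$, then
\[
  \lim_{n\to\infty}
  \frac{P(\bar X+d_n/n\ge a_nV)}{P(\bar X\ge a_nV)}=e^{d/z_0}.
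\]
\end{theorem}

This contains Theorem 1.1 of \cite{chi}, which assumes in addition
that $a_n^4=o(n/\log n)$, that $h'''$ exists and is bounded, and that
$d>0$. The sample size formula of \cite[Corollary 1.1]{chi} extends in
the same way. Let $k_*(u)$ denote the least $n$ satisfying
\eqref{eq:pfdr}. Only the case $\lambda>1$ is of interest, because
$R_n(u)\ge1$ for $u>0$.

\begin{cor}\label{cor:size}
Let $f$ and $a_n$ be as in Theorem \ref{thm:main}, and let
$\lambda>1$. Then $u\,k_*(u)\to z_0\log\lambda$ as $u\downarrow0$.
\end{cor}

For the standard normal and Cauchy densities, for instance, $z_0=1$,
so $R_n(d/n)\to e^d$ however fast $a_n$ tends to infinity. We do not
address the question, raised in \cite{chi}, of whether condition 3)
can be dropped entirely.

Section 2 derives both results from one lemma, which is proved in
Section 3. No result from the cited papers is used in the proofs.

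\section{Proof of main results}

We begin with the integral over rays. For $n\ge2$, let
$H=\{y\in\R^n:\sum_iy_i=0\}$, with its $(n-1)$-dimensional Lebesgue
measure, and put
\[
  B_n=\Big\{y\in H:\ \frac1n\sum_{i=1}^ny_i^2\le a_n^{-2}\Big\},
  \qquad
  G_n(t,y,u)=t^{n-1}\prod_{i=1}^nf(t+ty_i-u).
\]
Then for every $u\in\R$,
\begin{equation}\label{eq:rays}
  P(\bar X+u\ge a_nV)
  =\sqrt n\int_{B_n}\int_0^\infty G_n(t,y,u)\,dt\,dy.
\end{equation}
Indeed, each $x\in\R^n$ can be written uniquely as $x_i=t+w_i-u$ with
$t\in\R$ and $w\in H$, and $dx=\sqrt n\,dt\,dw$. In these coordinates
the event is $t\ge a_n(n^{-1}\sum_iw_i^2)^{1/2}$. Apart from a null
set, this says that $t>0$ and $w=ty$ with $y\in B_n$. Since
$dw=t^{n-1}dy$ for fixed $t$, \eqref{eq:rays} follows.

On the central ray $y=0$, with $u=0$, the integrand is $[tf(t)]^n/t$,
whose mass concentrates at $z_0$. The lemma says that all the rays
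behave like the central one.

\begin{lemma}\label{lem:local}
Assume 1)--3), and let $a_n\to\infty$ and $u_n\to0$. Fix
$r\in(0,z_0)$ and put $J=[z_0-r,z_0+r]$. Then
\[
  \lim_{n\to\infty}\ \sup_{y\in B_n}\
  \frac{\int_{(0,\infty)\setminus J}G_n(t,y,u_n)\,dt}
       {\int_JG_n(t,y,u_n)\,dt}=0.
\]
\end{lemma}

\begin{proof}[\sc Proof of Theorem \ref{thm:main}]
Fix $r$ and $J$ as in the lemma. Put $u_n=d_n/n$ and
\[
  Q_n(u)=\int_{B_n}\int_JG_n(t,y,u)\,dt\,dy.
\]
By \eqref{eq:rays} and the lemma, applied once to $u_n$ and once to
the zero sequence,
\begin{equation}\label{eq:reduce}
  R_n(u_n)=(1+o(1))\,Q_n(u_n)/Q_n(0).
\end{equation}

Let $t\in J$ and $y\in B_n$. By the mean value theorem and
$t\le2z_0$, there are points $\xi_i$ such that
\[
  \log\frac{G_n(t,y,u_n)}{G_n(t,y,0)}
  =-\frac{d_n}{n}\sum_{i=1}^nh'(\xi_i),
  \qquad |\xi_i-z_0|\le r+2z_0|y_i|+|u_n|.
\]
The derivative of $\log z+h(z)$ vanishes at $z_0$, so
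$h'(z_0)=-1/z_0$ and $|h'(\xi_i)+1/z_0|\le K|\xi_i-z_0|$. Also
$n^{-1}\sum_i|y_i|\le1/a_n$ by the Cauchy--Schwarz inequality. Hence
\[
  \Big|\log\frac{G_n(t,y,u_n)}{G_n(t,y,0)}-\frac{d_n}{z_0}\Big|
  \le K|d_n|\Big(r+\frac{2z_0}{a_n}+|u_n|\Big).
\]
The right side does not depend on $(t,y)$, so the same inequality
holds for the ratio of integrals $Q_n(u_n)/Q_n(0)$. By
\eqref{eq:reduce},
\[
  \limsup_{n\to\infty}\big|\log R_n(u_n)-d/z_0\big|\le K|d|\,r.
\]
Letting $r\downarrow0$ completes the proof.
\end{proof}

\begin{proof}[\sc Proof of Corollary \ref{cor:size}]
Take $0<d'<z_0\log\lambda<d''$. By the theorem, there is $N$ such that
$R_n(d'/n)<\lambda<R_n(d''/n)$ for all $n\ge N$. For each of the
finitely many $n<N$, we have $R_n(u)\to1$ as $u\downarrow0$, because
the events $\{\bar X+u\ge a_nV\}$ decrease to $\{\bar X\ge a_nV\}$,
which has positive probability. Each $R_n$ is nondecreasing in $u$.
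So for small $u$, \eqref{eq:pfdr} fails for all $n\le d'/u$ and holds
for $n=\lceil d''/u\rceil$. Thus $d'<u\,k_*(u)\le d''+u$, and $d'$ and
$d''$ can be taken arbitrarily close to $z_0\log\lambda$.
\end{proof}

\section{Proof of Lemma \ref{lem:local}}

For $t>0$ and $y\in B_n$, consider the geometric mean
\[
  g_n(t,y)=\Big[\prod_{i=1}^nf(t+ty_i-u_n)\Big]^{1/n},
\]
so that $G_n(t,y,u_n)=(tg_n)^{n-1}g_n=(tg_n)^n/t$. We show that $tg_n$
converges uniformly to $tf(t)$, and then apply Laplace's method.

\medskip\noindent\emph{Bounded $t$.}
Expand each $h(t+ty_i-u_n)$ about $t-u_n$ by Taylor's formula. The
linear terms cancel because $\sum_iy_i=0$, which leaves
\[
  |\log g_n(t,y)-h(t-u_n)|\le\frac{Kt^2}{2n}\sum_{i=1}^ny_i^2
  \le\frac{Kt^2}{2a_n^2}.
\]
Since $h$ is continuous, $g_n(t,y)\to f(t)$ uniformly in $t\in(0,T]$
and $y\in B_n$, for each fixed $T$.

\medskip\noindent\emph{Large $t$.}
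By condition 1), there is $C$ such that $f\le C$ on $\R$ and
$f(x)\le C(4x)^{-1-\gamma}$ for $x>0$. Take $n$ so large that
$|u_n|\le1/4$ and $(1+\gamma)(1-4/a_n^2)\ge1+\gamma/2$, and let
$t\ge1$. Since $\sum_iy_i^2\le n/a_n^2$, at most $4n/a_n^2$ indices
have $y_i<-1/2$, and we bound their factors by $C$. Every other index
has $t+ty_i-u_n\ge t/4$, so its factor is at most $Ct^{-1-\gamma}$.
Therefore
\begin{equation}\label{eq:tail}
  g_n(t,y)\le Ct^{-(1+\gamma)(1-4/a_n^2)}\le Ct^{-1-\gamma/2},
  \qquad t\ge1.
\end{equation}
For $t\ge T\ge1$, both $tg_n(t,y)$ and $tf(t)$ thus lie in
$[0,CT^{-\gamma/2}]$. As $T$ is arbitrary, the two ranges of $t$
together give
\begin{equation}\label{eq:unif}
  \sup_{t>0,\ y\in B_n}|tg_n(t,y)-tf(t)|\to0.
\end{equation}

\medskip\noindent\emph{Laplace's method.}
The function $tf(t)$ is continuous on $[0,\infty)$, tends to $0$ at
infinity, and is maximal only at $z_0$. So we can choose $b$ and $c$
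with
\[
  \sup_{t\in(0,\infty)\setminus J}tf(t)<b<c<z_0f(z_0),
\]
and a closed interval $I\subset J$ of positive length on which
$tf(t)>c$. By \eqref{eq:unif}, for all large $n$ and all $y\in B_n$,
we have $tg_n\le b$ outside $J$ and $tg_n\ge c$ on $I$. Moreover,
$\int_0^\infty g_n\,dt\le C(1+2/\gamma)$, by \eqref{eq:tail} and
$g_n\le C$. Hence
\[
  \int_{(0,\infty)\setminus J}G_n(t,y,u_n)\,dt
  \le C(1+2/\gamma)\,b^{n-1},
  \qquad
  \int_JG_n(t,y,u_n)\,dt\ge c^n\int_I\frac{dt}{t}.
\]
The ratio of the two integrals is $O((b/c)^n)$, uniformly in
$y\in B_n$. \qed

\end{document}
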